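\documentclass[12pt]{article}

\usepackage{amsfonts, amsmath, amsthm, booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\sharpP}{\#\mathsf{P}}

\begin{document}

\title{A two-flip threshold for rolling fair dice in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knuth and Yao found the optimal way to sample a distribution of entropy \(H\) from a fair coin, and showed that it takes fewer than \(H+2\) flips on average. We show that this can be out of reach for efficient algorithms, even when the distribution is easy to sample. Consider drawing a uniform independent set from a graph of maximum degree three. Unless the polynomial hierarchy collapses, no exact sampler that takes polynomial time per flip comes within \(2\) flips of the optimum on every graph, so none achieves \(H+2\). Under the same assumption, no exact sampler with polynomial expected time comes within \(2-\epsilon\). Coming within \(2+\epsilon\) is possible in both senses. The lower bounds also hold for matchings, bipartite perfect matchings, and linear extensions. For the hard-core model on \(n\)-vertex graphs of bounded degree, at a rational fugacity below the uniqueness threshold, the price is two flips when the fugacity is a power of two. Otherwise it is \(n^{-1/2}\) flips, up to a logarithmic factor.
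\end{abstract}

\section{Introduction}

An \emph{exact sampler} for a finite distribution \(p\) is an algorithm that reads independent flips of a fair coin, halts with probability 1, and returns an output \(Y\) with law \(p\). All samplers below are exact. Write \(N\) for the number of flips read and \(H\) for the entropy of \(p\). Throughout, \(\log\) has base 2.

Knuth and Yao~\cite{KY} determined the least possible value \(\opt\) of \(\mean[N]\), and proved that
\[
H \leq \opt < H+2 .
\]
Call \(\mean[N]-\opt\) the \emph{excess} of a sampler.

For a fair die with a known number of faces, a few lines of code give excess zero. This was shown by Lumbroso~\cite{Lum}, and by Huber and Vargas~\cite{HV}, who view the algorithm as a \emph{randomness recycler}. Huber and Vargas also treat any distribution for which the binary digits of the probabilities are available. Draper and Saad~\cite{ALDR} stay below \(H+2\) with a small and fast data structure for an explicit list of weights. Saad and Lee~\cite{SL}, building on~\cite{KY}, get excess zero for exponentially many outcomes, given the exact probability of every prefix of the output.

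Each of these methods needs the normalizing constant. The randomness recycler, however, was introduced by Fill and Huber~\cite{FH} for distributions such as a random independent set of a graph, whose normalizing constant is \(\sharpP\)-hard to compute. Such a die can often be rolled quickly even though its faces are hard to count. Can it be rolled quickly with the optimal number of flips? If not, how many more are needed?

To make the question precise, let a \emph{family of dice} be a set of instances, recognizable in polynomial time, where each instance \(I\) assigns a nonnegative integer weight \(w(x)\) to each \(x\in\{0,1\}^n\). Here \(n\geq1\) is polynomially bounded in the length \(|I|\), both \(n\) and \(w(x)\) are computable in polynomial time, and some weight is positive. The strings of positive weight are the \emph{faces}. The \emph{count} is \(Z=Z(I)=\sum_x w(x)\), and the target is \(p(x)=w(x)/Z\). The family is \emph{dyadic} if every positive weight is a power of two. Fair dice are dyadic.

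A sampler for a family is a single algorithm that takes \(I\) as input. It takes \emph{polynomial time per flip} if, after \(j\) flips, it flips again or halts within a number of steps polynomial in \(|I|+j\). The fair die algorithm of~\cite{Lum,HV} is of this kind. The other notion of efficiency used here is polynomial expected time.

The main example is the \emph{hard-core model} with rational fugacity \(\lambda>0\) on graphs with \(n\) vertices and maximum degree at most \(\Delta\), where \(\Delta\geq3\) and \(\lambda\) are fixed. Writing \(\lambda=\lambda_1/\lambda_0\) in lowest terms, an independent set \(x\) has weight \(\lambda_1^{|x|}\lambda_0^{n-|x|}\), and other sets have weight zero. Weitz~\cite{Weitz} showed how to approximate the count deterministically when
\[
\lambda<\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}} .
\]
This range includes the fair case \(\lambda=1\) for \(\Delta\leq5\).

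This work determines the best excess in that range. The table lists bounds on the excess that can and cannot be guaranteed on all graphs. Here \(\epsilon>0\) is any constant and \(c=c(\lambda)>0\). The last two rows assume that the polynomial hierarchy does not collapse.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & \(\lambda=2^i,\ i\in\mathbb{Z}\) & other \(\lambda\) \\
\midrule
Possible, efficiently in both senses & \(2+\epsilon\) & \(O(n^{-1/2}\log n)\) \\
Impossible in polynomial time per flip & \(2\) & \(c\,n^{-1/2}\) \\
Impossible in polynomial expected time & \(2-\epsilon\) & \\
\bottomrule
\end{tabular}
\end{center}

Since \(H\leq\opt\), the middle row says that the Knuth--Yao bound \(H+2\) itself cannot be met in polynomial time per flip when \(\lambda\) is a power of two. The lower bounds in the first column come from Theorem~\ref{thm:lower}, which is the main result. It applies to every dyadic family with a \(\sharpP\)-hard count and a simple closure property.

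A small example shows where the number two comes from. Fair dice with 1023, 1024 and 1025 faces have \(\opt\) about \(10.01\), exactly \(10\), and about \(11.99\). When there are slightly more than \(2^k\) faces, no face may ever collect probability \(2^{-k}\). The best it can do is collect \(2^{-k-1}\) at flip \(k+1\), then \(2^{-k-2}\) at flip \(k+2\), and so on, which takes about \(k+2\) flips on average. Now suppose there are slightly fewer than \(2^k\) faces. A sampler that does better must give some face probability \(2^{-k}\) fairly early, and the runs that do so are a proof that \(Z\leq2^k\). It turns out that this proof is short as soon as the excess is at most two. Adding paths to the graph moves any desired value of \(Z\) next to a power of two, so the sampler can be made to certify the exact count as an upper bound.

Earlier lower bounds for near-optimal sampling from fair coins concern memory. The optimal tree can be exponentially large when written out~\cite{SFRM}, although it can still be followed one level at a time. Producing a long stream of samples with little waste requires space~\cite{DS,DHS}. Neither kind of result rules out polynomial time. On the complexity side, Goldberg and Sipser~\cite{GS} showed that ranking, which is one particular optimal compression, can be \(\sharpP\)-hard, while Trevisan, Vadhan and Zuckerman~\cite{TVZ} compress samplable uniform distributions on self-reducible sets to \(H+O(1)\) bits. We know of no earlier result that separates efficient samplers from the bound \(H+2\). The general plan of combining precise gadgets with binary search is familiar from other \(\sharpP\)-hardness proofs, such as~\cite{GJ}. The \(2+\epsilon\) upper bound is assembled from known ideas, credited in Section~\ref{sec:upper}, and is included to show that the lower bound is sharp.

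Section~\ref{sec:ddg} shows that an optimal sampler for any family certifies its count. Section~\ref{sec:lower} proves the two-flip lower bound, and Section~\ref{sec:upper} matches it. Section~\ref{sec:loaded} treats the remaining fugacities.

\section{What an optimal DDG reveals}
\label{sec:ddg}

On a fixed instance, a sampler is described by its \emph{discrete distribution generating} tree, or DDG. The leaves on level \(j\) are the strings of \(j\) flips on which it halts after reading exactly those flips. Each leaf is labeled with the output. Set
\[
P_j(x)=\prob(N\leq j,\ Y=x), \qquad d_j(x)=\lfloor 2^jp(x)\rfloor-2^jP_j(x).
\]
The number \(2^jP_j(x)\) is an integer that is at most \(2^jp(x)\). So \(d_j(x)\) is a nonnegative integer. For \(y\in[0,1]\) and \(j\geq0\), let
\[
\bit_j(y)=\lfloor2^jy\rfloor-2\lfloor2^{j-1}y\rfloor,
\qquad
\nu(y)=\sum_{j\geq0}\bigl(y-2^{-j}\lfloor2^jy\rfloor\bigr).
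\]

\begin{theorem}[Knuth and Yao~\cite{KY}]
\label{thm:KY}
There is a DDG in which each \(x\) labels exactly \(\bit_j(p(x))\) leaves on level \(j\). It has \(d_j(x)=0\) for all \(j\) and \(x\), its number of flips \(N^*\) is stochastically smallest among all DDGs for \(p\), and \(\opt=\sum_x\nu(p(x))\). Moreover, for \(0<y\leq1\),
\[
y\log(1/y)\leq\nu(y)<y\,(\log(1/y)+2).
\]
\end{theorem}

Any sampler has \(\mean[N]=\sum_{j\geq0}\prob(N>j)=\sum_x\sum_{j\geq0}(p(x)-P_j(x))\). Its excess therefore splits into nonnegative contributions from the faces:
\begin{equation}
\label{eq:excess}
\mean[N]-\opt=\sum_x e(x), \qquad e(x)=\sum_{j\geq0}2^{-j}d_j(x).
\end{equation}

A \emph{certificate} for a face \(x\) is a list of distinct leaves labeled \(x\). Its \emph{mass} is the probability of reaching one of them. The mass is at most \(p(x)\), so a certificate of mass \(\mu>0\) proves that
\begin{equation}
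\label{eq:cert}
Z\leq w(x)/\mu .
\end{equation}
If the sampler takes polynomial time per flip, then a certificate can be checked in time polynomial in its length and \(|I|\), by running the sampler on each listed string.

Say that \emph{upper bounds on \(Z\) are in \(\NP\)} if the set of pairs \((I,z)\), with \(z\) a positive integer and \(Z(I)\leq z\), is in \(\NP\). Binary search then computes \(Z\) with an \(\NP\) oracle. Toda~\cite{Toda} proved that the polynomial hierarchy is contained in \(\mathsf{P}^{\sharpP}\). So if \(Z\) is also \(\sharpP\)-hard, the hierarchy collapses to \(\mathsf{P}^{\NP}\).

In~\cite{KY,HV}, optimality is defined through stochastic domination. In that form it cannot be achieved for any family with a \(\sharpP\)-hard count, in polynomial time per flip, without such a collapse. A logarithmic allowance of extra flips does not help.

\begin{theorem}
\label{thm:tail}
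Suppose a family of dice has a sampler that takes polynomial time per flip, and that \(N\) is stochastically dominated by \(N^*+s\), where \(s\geq0\) is an integer of size \(O(\log|I|)\). Then upper bounds on \(Z\) are in \(\NP\).
\end{theorem}

\begin{proof}
Let \(S\) be the number of faces. By Theorem~\ref{thm:KY}, \(\prob(N^*>j)\leq S2^{-j}\) for every integer \(j\), so \(\prob(N>j)\leq2^sS2^{-j}\). The nonnegative numbers \(D_j(x)=2^j(p(x)-P_j(x))\) thus have average at most \(2^s\) over the faces. For any \(J\), it follows that some face \(x\) has
\[
\sum_{j=0}^{J}D_j(x)\leq K, \qquad \text{where } K=2^s(J+1).
\]
Choose \(J\) polynomial in \(|I|\) with \(K2^{-J}<1/(Z(Z+1))\).

On level \(j\geq1\) the face \(x\) labels \(2D_{j-1}(x)-D_j(x)\) leaves. Hence it labels at most \(2K+1\) leaves on levels \(0,\ldots,J\). These form a certificate of polynomial length and mass
\[
P_J(x)\geq\frac{w(x)}{Z}-K2^{-J}>\frac{w(x)}{Z+1}.
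\]
Let the verifier accept \((I,z)\) when shown a face \(x\) and a certificate of mass greater than \(w(x)/(z+1)\). A short one exists if \(Z\leq z\), and by~\eqref{eq:cert} none exists if \(Z\geq z+1\).
\end{proof}

\section{Lower bounding the excess}
\label{sec:lower}

A bound on the mean of \(N\) says much less than a bound on its whole tail. To exploit it, the count has to be moved close to a power of two. Call a family \emph{tunable} if it has the following two properties.
\begin{enumerate}
\item From any list of instances, one can build in polynomial time a \emph{product} instance. Its count is the product of their counts, and its length is at least the number of factors.
\item For \(t=1,2,\ldots\) there are instances \(I_t^+\) and \(I_t^-\), computable together with their counts in time polynomial in \(t\), such that the numbers
\[
u_t=Z(I_t^+)/Z(I_t^-)-1
\]
are positive and satisfy \(\alpha\leq u_{t+1}/u_t\leq\beta\) for constants \(0<\alpha\leq\beta<1\).
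\end{enumerate}
Examples are given at the end of the section.

\begin{theorem}
\label{thm:lower}
Consider a tunable dyadic family of dice.
\begin{enumerate}
\item[(a)] Suppose that for some \(\gamma>0\), a sampler taking polynomial time per flip has excess at most \(2+2^{-|I|^\gamma}\) on every instance \(I\). Then upper bounds on \(Z\) are in \(\NP\).
\item[(b)] Suppose that for some \(\epsilon>0\), a sampler taking polynomial expected time has excess at most \(2-\epsilon\) on every instance. Then \(Z\) can be computed exactly in randomized polynomial time, with error probability at most \(1/3\).
\end{enumerate}
In either case, if \(Z\) is \(\sharpP\)-hard then the polynomial hierarchy collapses.
\end{theorem}

The proof rests on two lemmas. The first says that a face which wastes little more than two flips has a short certificate.

\begin{lemma}
\label{lem:short}
Suppose \(p(x)=2^{-k}(1+\eta)\), where \(k\) is an integer and \(0<\eta<1\). Suppose also that \(e(x)\leq(2+\eta/2)\,p(x)\), and set \(\ell=\lceil\log(1/\eta)\rceil\). Then \(x\) has a certificate of mass \(2^{-k}\) with at most \(2\ell+1600\) leaves, all on levels at most \(k+\ell+8\).
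\end{lemma}

\begin{proof}
Note that \(k\geq1\). Since \(p(x)<2^{1-k}\), no leaf on a level less than \(k\) is labeled \(x\). For \(t\geq0\), consider the integer
\[
b_t=2^t-2^{k+t}P_{k+t}(x),
\]
which measures how far \(x\) is from having collected mass \(2^{-k}\) by level \(k+t\). As \(P_j(x)\to p(x)>2^{-k}\), there is a least \(s\geq0\) with \(b_s\leq0\). If \(s=0\), one leaf on level \(k\) is the certificate. So assume \(s\geq1\), in which case \(x\) has no leaf on level \(k\).

By definition, \(d_{k+t}(x)=b_t+\lfloor2^t\eta\rfloor\). Therefore
\[
\sum_{t=0}^{s-1}2^{-t}\bigl(b_t+\lfloor2^t\eta\rfloor\bigr)
\leq2^ke(x)\leq(2+\eta/2)(1+\eta)\leq2+3\eta .
\]
Each \(b_t\) in this sum is at least 1, and that alone uses up nearly all of the right side. Subtracting \(\sum_{t<s}2^{-t}=2-2^{1-s}\) leaves
\begin{equation}
\label{eq:slack}
\sum_{t=0}^{s-1}2^{-t}(b_t-1)+\sum_{t=0}^{s-1}2^{-t}\lfloor2^t\eta\rfloor
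\leq2^{1-s}+3\eta ,
\end{equation}
in which every term is nonnegative.

The second sum limits the depth. For \(t\geq\ell\) we have \(2^t\eta\geq1\), and so \(2^{-t}\lfloor2^t\eta\rfloor\geq\eta/2\). If \(s>\ell\), then \(2^{1-s}\leq\eta\) and~\eqref{eq:slack} gives \((s-\ell)\eta/2\leq4\eta\). In all cases, then, \(s\leq\ell+8\).

The first sum limits the number of leaves. Since \(2^\ell\eta<2\), we have \(2^{s-1}\eta<2^8\). Multiplying~\eqref{eq:slack} by \(2^{s-1}\) shows that \(\sum_{t<s}(b_t-1)\leq1+3\cdot2^8\), and hence \(\sum_{t<s}b_t\leq\ell+777\).

For \(t\geq1\), exactly \(2b_{t-1}-b_t\) leaves on level \(k+t\) are labeled \(x\). Take all of them for \(t<s\). On level \(k+s\) take \(2b_{s-1}\) of them, which is possible because \(b_s\leq0\). The mass taken is
\[
P_{k+s-1}(x)+2b_{s-1}2^{-k-s}=2^{-k},
\]
and the number of leaves is at most \(2\sum_{t<s}b_t\leq2\ell+1600\).
\end{proof}

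The second lemma moves a given number to just below a power of two.

\begin{lemma}
\label{lem:tune}
Consider a tunable family, a positive rational \(r\), and positive integers \(L\) and \(M\). In time polynomial in \(L\), \(M\) and the length of \(r\), one can find an integer \(k\) and a list of at least \(M\) instances \(I_t^\pm\) such that the product \(g\) of their counts satisfies
\[
rg\leq2^k<rg\,(1+2^{-L}).
\]
For fixed \(L\) and \(M\), the lists for different \(r\) differ only in the signs \(\pm\).
\end{lemma}

\begin{proof}
Fix an integer \(C\geq1/\alpha\) with \((1+u_1)^C\geq2\). For every \(t\),
\[
(1+u_{t+1})^C\geq1+C\alpha u_t\geq1+u_t .
\]
Choose \(R=O(L)\) with \(u_R\leq2^{-L}\). Start with \(C\) copies of each of \(I_1^-,\ldots,I_R^-\), together with \(M\) more copies of \(I_1^-\). Choose \(k\) so that \(h=2^k/(rg)\) lies in \([1,2)\).

Now carry out stages \(t=1,\ldots,R\). In stage \(t\), as long as \(h\geq1+u_t\), change one copy of \(I_t^-\) into \(I_t^+\). This divides \(h\) by \(1+u_t\). By induction, stage \(t\) begins with \(h<(1+u_t)^C\), so it does not run out of copies, and it ends with \(1\leq h<1+u_t\). After stage \(R\), \(1\leq h<1+2^{-L}\).
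\end{proof}

Both parts of the theorem use the lemma in the same way. Given an instance \(I\) and a positive integer \(y\) with \(2y+1\leq2^L\), apply it with \(r=y+1/2\), and let \(I'\) be the product of \(I\) and the list. Then
\begin{equation}
\label{eq:tuned}
Z(I')=gZ(I), \qquad (y+1/2)\,g\leq2^k<(y+1)\,g .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let \(L\) be a polynomial in \(|I|\) large enough that \(2Z(I)+1\leq2^L\), and let \(M\) be a polynomial in \(|I|\) with \(M^\gamma\geq L+1\).

On input \((I,z)\), the verifier guesses a positive integer \(y\leq z\) with \(2y+1\leq2^L\), and builds \(I'\). It then guesses a face \(x\) of \(I'\) and a certificate for \(x\) in the DDG of the sampler on \(I'\). It accepts if the certificate is valid and has mass at least \(w(x)2^{-k}\).

If it accepts, then~\eqref{eq:cert} and~\eqref{eq:tuned} give \(gZ(I)\leq2^k<(y+1)g\). Hence \(Z(I)\leq y\leq z\).

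Conversely, suppose \(Z(I)\leq z\), and take \(y=Z(I)\). Define \(\eta\) by \(1+\eta=2^k/Z(I')\). By~\eqref{eq:tuned}, \(1/(2y)\leq\eta<1/y\), so \(2^{-L}<\eta<1\). Every face of \(I'\) has
\[
p(x)=w(x)2^{-k}(1+\eta),
\]
and \(w(x)2^{-k}\) is a power of two because the family is dyadic. Since \(|I'|\geq M\), the excess on \(I'\) is at most \(2+2^{-L-1}\leq2+\eta/2\). By~\eqref{eq:excess}, some face has \(e(x)\leq(2+\eta/2)p(x)\). Lemma~\ref{lem:short} gives that face a certificate of mass \(w(x)2^{-k}\), with at most \(2L+1600\) leaves on levels at most \(k+L+8\). Its length is polynomial in \(|I|\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix a positive integer \(K\), and then \(\theta\in(0,1)\), so that \(2^{1-K}+K\theta\leq\epsilon/4\). The count will be read off from the integer
\[
W=N+\log w(Y),
\]
which can be observed by running the sampler.

The first step is a rough estimate. A leaf on level \(N\) has \(2^{-N}\leq p(Y)\), so \(W\geq\log Z\) on every run. Also \(\mean[W]-\log Z=\mean[N]-H\leq4\). By Markov's inequality, \(W\leq\log Z+8\) with probability at least \(1/2\). Fix \(m\) with \(2^{8/m}\leq1+\theta\), and let \(W_0\) be the least value of \(W\) in seven runs on the product of \(m\) copies of \(I\). With probability at least \(0.99\),
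\[
2^{W_0-8}\leq Z(I)^m\leq2^{W_0}.
\]
Assume this holds. It yields positive integers \(y_0\leq Z(I)\leq y_1\) with \(y_1\leq(1+\theta)y_0\).

The second step decides whether \(Z(I)\leq y\), for any given integer \(y\) with \(y_0\leq y<y_1\). Build \(I'\) as in~\eqref{eq:tuned}, with \(L=\lceil\log(2y_1+1)\rceil\) and \(M=1\). Put \(\rho=2^k/Z(I')\), which lies strictly between \(y/Z(I)\) and \((y+1)/Z(I)\). For a face \(x\) of \(I'\), put \(k_x=k-\log w(x)\), so that \(p(x)=\rho\,2^{-k_x}\). For a run on \(I'\), let
\[
V=W-k=N-k_Y .
\]
Since \(1/2<\rho<2\), each \(k_x\) is nonnegative, and the integer \(V\geq-\log\rho\) is nonnegative too.

Suppose \(Z(I)\leq y\). Then \(1<\rho<1+\theta\), and
\begin{align*}
\nu(p(x))-k_xp(x)
&=2^{-k_x}\sum_{t\geq0}\bigl(\rho-2^{-t}\lfloor2^t\rho\rfloor\bigr)\\
&\leq p(x)\sum_{t\geq0}\min(\theta,2^{-t})\leq p(x)\,\epsilon/4 .
\end{align*}
Summing over \(x\) and adding the excess gives \(\mean[\min(V,K)]\leq\mean[V]\leq2-3\epsilon/4\).

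Suppose instead that \(Z(I)\geq y+1\). Then \(1/(1+\theta)<\rho<1\). For \(t\geq0\), the integer \(2^{k_x+t}P_{k_x+t}(x)\) is at most \(2^t\rho\), hence at most \(2^t-1\). So
\[
P_{k_x+t}(x)\leq(1+\theta)(1-2^{-t})\,p(x).
\]
Summing over \(x\) gives \(\prob(V>t)\geq2^{-t}-\theta\), and therefore
\[
\mean[\min(V,K)]=\sum_{t=0}^{K-1}\prob(V>t)\geq2-\epsilon/4 .
\]

The two means differ by at least \(\epsilon/2\), and \(\min(V,K)\) is bounded. By Hoeffding's inequality, \(O(\log L)\) runs tell the cases apart with error at most \(1/(100L)\). Binary search finds \(Z(I)\) with at most \(L\) such tests. The first step has polynomial expected time, and so does the search when the first step succeeds. Stopping the computation at a large enough polynomial adds at most \(0.1\) to the error, by Markov's inequality.

If \(Z\) is \(\sharpP\)-hard, this gives \(\mathsf{P}^{\sharpP}\subseteq\mathsf{BPP}\). Since \(\mathsf{BPP}\) lies in the second level of the polynomial hierarchy~\cite{Lau}, Toda's theorem again gives a collapse.
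\end{proof}

Standard counting problems meet the hypotheses.

\begin{lemma}
\label{lem:examples}
Fix \(\Delta\geq3\) and a rational \(\lambda>0\). The following families are tunable and have \(\sharpP\)-hard counts: the hard-core model with fugacity \(\lambda\) and maximum degree at most \(\Delta\); uniform matchings in graphs of maximum degree at most \(\Delta\); uniform perfect matchings in bipartite graphs that have one; and uniform linear extensions of a partial order.
\end{lemma}

\begin{proof}
For graphs, the product is the disjoint union. For partial orders, place the factors one above another.

Let \(z_m\) be the sum of \(\lambda^{|x|}\) over the independent sets of a path with \(m\) vertices. Then \(z_0=1\), \(z_1=1+\lambda\) and \(z_{m+1}=z_m+\lambda z_{m-1}\). This recurrence gives, for \(m\geq1\),
\[
z_{m-1}z_{m+1}-z_m^2=(-1)^m\lambda^{m+1},
\qquad
1+\lambda\leq z_{m+2}/z_m\leq1+2\lambda .
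\]
Let \(I_t^+\) consist of paths with \(2t-1\) and \(2t+1\) vertices, and let \(I_t^-\) consist of two paths with \(2t\) vertices. Both have \(4t\) vertices, so \(u_t=\lambda^{2t+1}/z_{2t}^2\). Hence \(u_{t+1}/u_t\) lies between \((\lambda/(1+2\lambda))^2\) and \((\lambda/(1+\lambda))^2\).

When \(\lambda=1\), the Fibonacci number \(z_m\) also counts the matchings of a path with \(m\) edges, the perfect matchings of the \(2\times(m+1)\) grid, and the linear extensions of the order on \(\{0,\ldots,m\}\) in which \(i\) precedes \(j\) when \(j\geq i+2\). So the same construction tunes the other three families.

Hardness of those three counts is proved in~\cite{XZZ}, \cite{Val} and~\cite{BW}, respectively. For the hard-core model, use Theorem~1.1 of Kowalczyk and Cai~\cite{KC}. It implies that for any fixed algebraic \(a\neq0\), it is \(\sharpP\)-hard to sum, over the \(0/1\) labelings of a 3-regular graph, the product of edge weights \(a\), \(1\) and \(0\) for edges with zero, one and two ends labeled 1. With \(a=\lambda^{-1/3}\), that sum is \(\lambda^{-n/2}\sum_x\lambda^{|x|}\), where \(x\) runs over the independent sets. Repeated edges and vertices with loops can be deleted without changing the independent sets.
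\end{proof}

\section{Upper bounding the excess}
\label{sec:upper}

For a string \(v\) of length at most \(n\), let \(Z_v\) be the total weight of the faces that begin with \(v\). Call a family \emph{approximable} if a deterministic algorithm, given \(I\), \(v\) and \(\theta\in(0,1)\), finds a rational \(\tilde Z_v\) with
\[
Z_v\leq\tilde Z_v\leq(1+\theta)Z_v
\]
in time polynomial in \(|I|\) and \(1/\theta\). Fixing a prefix of an independent set or a matching leaves the same problem on a subgraph. So the hard-core model is approximable for \(\lambda<\lambda_c(\Delta)\) by~\cite{Weitz}, and matchings in graphs of bounded degree are approximable by~\cite{BGKNT}.

\begin{theorem}
\label{thm:upper}
For an approximable family and \(\epsilon\in(0,1)\), there is a sampler with \(\mean[N]\leq H+2+\epsilon\). It takes polynomial time per flip and polynomial expected time, with polynomial dependence on \(1/\epsilon\).
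\end{theorem}

Two known ideas are combined. One is to obtain exact samples from approximate counts by rejection, due to Jerrum, Valiant and Vazirani~\cite{JVV}, in the form with nested upper bounds used by Huber~\cite{Hub}. The other is to refine an optimal DDG one output symbol at a time, due to Knuth and Yao~\cite{KY} and Saad and Lee~\cite{SL}. For completeness, here is a version of the second that runs the recycler of~\cite{HV} at each node of a tree.

Take a finite rooted tree with numbers \(q(v)\geq0\) on its nodes. Suppose \(q\) is 1 at the root, and at every node with children it is the sum of the values at the children. Call the other nodes \emph{terminal}. For a node \(v\) with children, define the carry
\[
c_j(v)=\lfloor2^jq(v)\rfloor-\sum_{u\text{ child of }v}\lfloor2^jq(u)\rfloor\geq0,
\]
and note that \(c_{-1}(v)=0\).

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \(\textsf{tree\_roll}(q)\)} \\
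\midrule
1) & \(v\leftarrow\) root, \(j\leftarrow0\), \(X\leftarrow1\) \\
2) & while \(v\) is not terminal \\
3) & \quad \(A\leftarrow\) the list of children \(u\) of \(v\) with \(\bit_j(q(u))=1\) \\
4) & \quad if \(X\leq\#A\) \\
5) & \qquad \(v\leftarrow\) entry \(X\) of \(A\) \\
6) & \qquad if \(v\) is not terminal then \(X\leftarrow2c_{j-1}(v)+1\) \\
7) & \quad else \\
8) & \qquad flip a fair coin \(B\in\{0,1\}\) \\
9) & \qquad \(X\leftarrow X-\#A+B\,c_j(v)\), then \(j\leftarrow j+1\) \\
10) & return \(v\) \\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}
\label{lem:roll}
In the DDG of \(\textsf{tree\_roll}(q)\), each terminal node \(v\) labels exactly \(\bit_j(q(v))\) leaves on level \(j\). So this is an optimal DDG for the distribution \(q\) on the terminal nodes.
\end{lemma}

\begin{proof}
For a nonterminal \(v\), let \(A_j(v)\) be the list in line 3. The definitions of carry and bit give
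\[
m_j(v):=2c_{j-1}(v)+\bit_j(q(v))=\#A_j(v)+c_j(v).
\]
Two claims are proved together, by induction on \(j\) and then on the depth of \(v\). First, exactly \(\bit_j(q(v))\) flip strings enter \(v\) after exactly \(j\) flips. Second, if \(v\) is nonterminal, the state \((v,j,X)\) occurs at line 2 for exactly one string of \(j\) flips when \(1\leq X\leq m_j(v)\), and for none otherwise.

The root is entered once, at the start, which agrees with the bits of 1. For any other node, the first claim follows from the second claim for its parent, because \(\#A_j\leq m_j\) there. For the second claim, consider the strings that stay at \(v\) from level \(j-1\). Their values of \(X-\#A_{j-1}(v)\) are \(1,\ldots,c_{j-1}(v)\), once each. Line 9 turns these into \(1,\ldots,2c_{j-1}(v)\), once each. If \(\bit_j(q(v))=1\), the entering string supplies the remaining value.

The first claim shows that a terminal \(v\) is returned with probability \(q(v)\). These probabilities sum to 1, and Theorem~\ref{thm:KY} gives optimality.
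\end{proof}

If the numbers \(Z_v\) can be computed exactly in polynomial time, then \(q(v)=Z_v/Z\) gives an optimal sampler that takes polynomial time per flip. With only approximations, a little probability has to be set aside for rejection.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let \(\delta_0\in(0,1/4]\) be a rational to be chosen, and put \(\theta=\delta_0/(4n)\). Take the binary tree of strings of length at most \(n\). Set \(U(x)=w(x)\) for strings of length \(n\), and
\[
U(v)=(1+\theta)^{n-i}\tilde Z_v \quad\text{for \(v\) of length } i<n .
\]
For such \(v\),
\[
U(v0)+U(v1)\leq(1+\theta)^{n-i}(Z_{v0}+Z_{v1})\leq U(v).
\]
Give \(v\) a third, terminal child marked \emph{reject}, whose value of \(U\) is the difference. At the root, \(U=(1+\delta)Z\) for some \(\delta\) with \(0\leq\delta\leq(1+\theta)^{n+1}-1\leq\delta_0\). Let \(q\) be \(U\) divided by its value at the root.

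Repeat \(\textsf{tree\_roll}(q)\) until it returns a face. Each round returns \(x\) with probability \(p(x)/(1+\delta)\). So the final output has law \(p\), and the mean number of rounds is \(1+\delta\).

There are fewer than \(2^n\) reject nodes, with total probability \(r=\delta/(1+\delta)\). By Theorem~\ref{thm:KY} and concavity, their values of \(\nu(q(\cdot))\) sum to at most \(r(n+\log(1/r)+2)\). Lemma~\ref{lem:roll} and Wald's identity now give
\begin{equation}
\label{eq:cost}
\mean[N]\leq(1+\delta)\sum_x\nu\!\left(\frac{p(x)}{1+\delta}\right)
+\delta\bigl(n+3+\log(1/\delta)\bigr),
\end{equation}
where the last term is zero if \(\delta=0\). The first term is at most \(H+2+\log(1+\delta)\). Any \(\delta_0\leq(\epsilon/(10n))^2\) therefore gives \(\mean[N]\leq H+2+\epsilon\).

Values of \(q\) are computed only when needed, each in time polynomial in \(|I|\) and \(1/\delta_0\). A reject node has \(q<1\), so a round cannot reject without a flip. There are thus at most \(2n\) moves down the tree between flips, and the time per flip is polynomial. A round uses more than \(j\) flips with probability at most \(2^{n+1-j}\), so the expected time is polynomial too.
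\end{proof}

Because \(H\leq\opt\), this sampler has excess at most \(2+\epsilon\). Together with Theorem~\ref{thm:lower} and Lemma~\ref{lem:examples}, that locates the threshold.

\begin{theorem}
\label{thm:threshold}
Fix \(\Delta\geq3\) and \(\epsilon>0\). On graphs of maximum degree at most \(\Delta\), consider either uniform matchings or the hard-core model with \(\lambda=2^i<\lambda_c(\Delta)\) for a fixed integer \(i\). Excess at most \(2+\epsilon\) on every graph is achieved by a sampler taking polynomial time per flip and polynomial expected time. Unless the polynomial hierarchy collapses, excess at most \(2\) on every graph is impossible in polynomial time per flip, and excess at most \(2-\epsilon\) on every graph is impossible in polynomial expected time.
\end{theorem}

\section{Extending to other fugacities}
\label{sec:loaded}

In a dyadic family, all the probabilities cross a power of two at the same value of \(Z\). At other fugacities, independent sets of different sizes cross at different values. The price of not knowing \(Z\) is then governed by the probability of a single size.

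\begin{theorem}
\label{thm:loaded}
Fix \(\Delta\geq3\) and a rational \(\lambda\in(0,\lambda_c(\Delta))\) that is not an integer power of two. Consider the hard-core model on graphs with \(n\geq2\) vertices and maximum degree at most \(\Delta\).
\begin{enumerate}
\item[(a)] Some sampler taking polynomial time per flip and polynomial expected time has excess \(O(n^{-1/2}\log n)\).
\item[(b)] There is a constant \(c=c(\lambda)>0\) such that, unless the polynomial hierarchy collapses, no sampler taking polynomial time per flip has excess at most \(c\,n^{-1/2}\) on every such graph.
\end{enumerate}
\end{theorem}

The following bound is a weak form of the local central limit theorem of Jain, Perkins, Sah and Sawhney~\cite{JPSS}. It has a short proof by a standard conditioning argument.

\begin{lemma}
\label{lem:size}
For fixed \(\lambda\) and \(\Delta\), the number \(\kappa=\max_s\prob(|Y|=s)\) is \(O(n^{-1/2})\).
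\end{lemma}

\begin{proof}
Greedily choose a set \(T\) of at least \(n/(\Delta^2+1)\) vertices at pairwise distance at least 3. Let \(F\) be the number of vertices of \(T\) with no neighbor in \(Y\). Whatever is known about other vertices, a vertex is outside \(Y\) with conditional probability at least \(1/(1+\lambda)\). The neighborhoods of the vertices of \(T\) are disjoint, so \(F\) dominates a binomial with parameters \(\#T\) and \((1+\lambda)^{-\Delta}\). Hence \(F=\Omega(n)\) except with exponentially small probability. Given \(Y\setminus T\), which determines \(F\), the size of \(Y\cap T\) is binomial with parameters \(F\) and \(\lambda/(1+\lambda)\). For \(F\geq1\), its largest point probability is \(O(F^{-1/2})\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loaded}(a)]
By unique factorization, \(\lambda^r\neq2^i\) for all integers \(r\geq1\) and \(i\). Baker's theorem~\cite{BaW} says that a nonzero linear form in the logarithms of fixed algebraic numbers, with integer coefficients of absolute value at most \(Q\geq2\), has absolute value at least \(Q^{-O(1)}\). So there is an integer \(C=C(\lambda)\geq3\) with
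\begin{equation}
\label{eq:baker}
|r\ln\lambda-i\ln2|\geq n^{-C}
\quad\text{for all integers } 1\leq r\leq n \text{ and } i .
\end{equation}
(The left side exceeds 1 unless \(|i|=O(n)\).) Use the sampler in the proof of Theorem~\ref{thm:upper} with \(\delta_0=n^{-C}\). The last term of~\eqref{eq:cost} is then \(O(1/n)\).

For a positive integer \(m\), let \(E_m\) be the set of faces \(x\) such that
\[
m\leq2^jp(x)<(1+\delta)m \quad\text{for some integer } j .
\]
If two faces in \(E_m\) had sizes differing by \(r\geq1\), then \(|r\ln\lambda-i\ln2|<\ln(1+\delta)\leq n^{-C}\) for some \(i\), contrary to~\eqref{eq:baker}. Hence \(\prob(Y\in E_m)\leq\kappa\).

Fix a face \(x\), and write \(p=p(x)\) and \(q=p/(1+\delta)\). Then
\[
(1+\delta)\nu(q)-\nu(p)=\sum_{j\geq0}2^{-j}\bigl(\lfloor2^jp\rfloor-(1+\delta)\lfloor2^jq\rfloor\bigr).
\]
Choose \(k\) with \(1\leq2^kp<2\), and let \(R=\lceil\log n\rceil\). The terms with \(j<k\) vanish. Term \(j\) is always at most \((1+\delta)2^{-j}\), so the terms with \(j\geq k+R\) total at most \(4p/n\). For \(j=k+t\) with \(0\leq t<R\), the term is at most
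\[
2^{-j}\bigl(\lfloor2^jp\rfloor-\lfloor2^jq\rfloor\bigr)
\leq2^{-t}p\cdot\#\{m:1\leq m<2^{t+1},\ x\in E_m\},
\]
because the difference of floors counts the integers in \((2^jq,2^jp]\). Summing over the faces and using~\eqref{eq:cost}, the excess is at most
\[
\sum_{t=0}^{R-1}2^{-t}\sum_{m<2^{t+1}}\prob(Y\in E_m)+O(1/n)\leq2R\kappa+O(1/n).
\]
Lemma~\ref{lem:size} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loaded}(b)]
Let \(\phi=\lambda/(1+\lambda)\). By the local limit theorem for the binomial, there are \(c_0>0\) and an integer \(m_0\) such that, for \(m\geq m_0\), a binomial with parameters \(m\) and \(\phi\) takes each integer value within \(\sqrt m+1\) of \(\phi m\) with probability at least \(c_0/\sqrt m\). Set \(c=2c_0\), and suppose a sampler as in the statement exists. By Lemma~\ref{lem:examples}, it is enough to show that upper bounds on \(Z\) are in \(\NP\).

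On input \((I,z)\), choose \(L\) and guess \(y\) as in the proof of Theorem~\ref{thm:lower}(a). Lemma~\ref{lem:tune} will be applied with this \(L\), with \(M=1\), and with the paths of Lemma~\ref{lem:examples}. The number of vertices in its list does not depend on \(r\), since \(I_t^+\) and \(I_t^-\) have equally many. Let \(n_0\) be that number plus the number of vertices of \(I\), and put
\[
m=\max(n_0^2,m_0), \quad n=n_0+m, \quad s=\lfloor\phi m\rfloor, \quad w_s=\lambda_1^s\lambda_0^{n-s}.
\]
Now apply Lemma~\ref{lem:tune} with \(r=(y+1/2)(\lambda_0+\lambda_1)^m/w_s\). Let \(I'\) be the disjoint union of \(I\), the list, and \(m\) isolated vertices. It has \(n\) vertices, and with \(g'=g(\lambda_0+\lambda_1)^m\),
\[
Z(I')=g'Z(I), \qquad (y+1/2)\,g'\leq2^kw_s<(y+1)\,g' .
\]
The verifier accepts when shown an independent set of size \(s\) in \(I'\) with a certificate of mass at least \(2^{-k}\). By~\eqref{eq:cert}, this implies \(Z(I')\leq2^kw_s\), and so \(Z(I)\leq y\leq z\).

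Conversely, suppose \(Z(I)\leq z\) and take \(y=Z(I)\). Every independent set of size \(s\) has probability \(w_s/Z(I')=2^{-k}(1+\eta)\), where \(2^{-L}<\eta<1\) as before. The size of \(Y\) is a binomial with parameters \(m\) and \(\phi\), plus an independent integer between 0 and \(n_0\leq\sqrt m\). Hence
\[
\prob(|Y|=s)\geq c_0/\sqrt m\geq c_0/\sqrt n ,
\]
and the excess on \(I'\) is at most \(2\,\prob(|Y|=s)\). All terms in~\eqref{eq:excess} are nonnegative, so some independent set \(x\) of size \(s\) has \(e(x)\leq2p(x)\). Lemma~\ref{lem:short} gives it a certificate of mass \(2^{-k}\) and polynomial length.
\end{proof}

\section{Conclusion}

Known implementations of the Knuth--Yao sampler use exact information about the probabilities. Theorem~\ref{thm:tail} shows that something of the kind is unavoidable, since an optimal sampler taking polynomial time per flip certifies every true upper bound on the count. For tunable dyadic families with a \(\sharpP\)-hard count, doing without the count costs two flips in the worst case unless the polynomial hierarchy collapses. When deterministic approximate counts are available, \(2+\epsilon\) extra flips suffice.

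Three questions are left open. The first is whether excess exactly two is possible when only the expected time must be polynomial. The second is whether the logarithm in Theorem~\ref{thm:loaded}(a) can be removed. The third is whether two is also the threshold for bipartite perfect matchings and linear extensions, for which only the lower bound is proved here.

\begin{thebibliography}{99}

\bibitem{BaW} A.~Baker and G.~W\"ustholz. Logarithmic forms and group varieties. \emph{J. Reine Angew. Math.} 442 (1993), 19--62.

\bibitem{BGKNT} M.~Bayati, D.~Gamarnik, D.~Katz, C.~Nair and P.~Tetali. Simple deterministic approximation algorithms for counting matchings. In \emph{Proc. STOC}, 2007.

\bibitem{BW} G.~Brightwell and P.~Winkler. Counting linear extensions. \emph{Order} 8 (1991), 225--242.

\bibitem{DHS} T.~L. Draper, D.~G. Harris and F.~A. Saad. Online random sampling with real probabilities. arXiv:2607.13828, 2026.

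\bibitem{ALDR} T.~L. Draper and F.~A. Saad. Efficient rejection sampling in the entropy-optimal range. arXiv:2504.04267, 2025.

\bibitem{DS} T.~L. Draper and F.~A. Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.

\bibitem{FH} J.~A. Fill and M.~Huber. The randomness recycler: a new technique for perfect sampling. In \emph{Proc. FOCS}, 2000.

\bibitem{GS} A.~V. Goldberg and M.~Sipser. Compression and ranking. \emph{SIAM J. Comput.} 20 (1991), 524--536.

\bibitem{GJ} L.~A. Goldberg and M.~Jerrum. The complexity of computing the sign of the Tutte polynomial. \emph{SIAM J. Comput.} 43 (2014), 1921--1952.

\bibitem{Hub} M.~Huber. Exact sampling from perfect matchings of dense regular bipartite graphs. \emph{Algorithmica} 44 (2006), 183--193.

\bibitem{HV} M.~Huber and D.~Vargas. Optimal rolling of fair dice using fair coins. arXiv:2412.20700, 2024.

\bibitem{JPSS} V.~Jain, W.~Perkins, A.~Sah and M.~Sawhney. Approximate counting and sampling via local central limit theorems. In \emph{Proc. STOC}, 2022.

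\bibitem{JVV} M.~R. Jerrum, L.~G. Valiant and V.~V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43 (1986), 169--188.

\bibitem{KY} D.~E. Knuth and A.~C. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976, 357--428.

\bibitem{KC} M.~Kowalczyk and J.-Y. Cai. Holant problems for regular graphs with complex edge functions. In \emph{Proc. STACS}, 2010. arXiv:1001.0464.

\bibitem{Lau} C.~Lautemann. BPP and the polynomial hierarchy. \emph{Inform. Process. Lett.} 17 (1983), 215--217.

\bibitem{Lum} J.~Lumbroso. Optimal discrete uniform generation from coin flips, and applications. arXiv:1304.1916, 2013.

\bibitem{SFRM} F.~A. Saad, C.~E. Freer, M.~C. Rinard and V.~K. Mansinghka. Optimal approximate sampling from discrete probability distributions. \emph{Proc. ACM Program. Lang.} 4 (POPL), 2020.

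\bibitem{SL} F.~A. Saad and W.~Lee. Random variate generation with formal guarantees. \emph{Proc. ACM Program. Lang.} 9 (PLDI), Article 152, 2025.

\bibitem{Toda} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J. Comput.} 20 (1991), 865--877.

\bibitem{TVZ} L.~Trevisan, S.~Vadhan and D.~Zuckerman. Compression of samplable sources. \emph{Comput. Complexity} 14 (2005), 186--227.

\bibitem{Val} L.~G. Valiant. The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8 (1979), 189--201.

\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{Proc. STOC}, 2006.

\bibitem{XZZ} M.~Xia, P.~Zhang and W.~Zhao. Computational complexity of counting problems on 3-regular planar graphs. \emph{Theoret. Comput. Sci.} 384 (2007), 111--125.

\end{thebibliography}

\end{document}
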